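# SHORTEST CURRICULA FOR BOOSTED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosted curriculum reinforcement learning stores one action-value residual per task, and its guarantees improve when these residuals are small. We ask how many tasks, and how many task parameters, it takes to make them small. Let $H$ be the effective horizon, and require residuals of size at most $\epsilon H$. If each state-action pair may move from source to target at its own pace, then $\lceil 1/\epsilon\rceil$ tasks always suffice, and truncating Bellman residuals yields an exactly shortest curriculum on every instance. We then prove that this freedom is necessary. A length independent of $H$ is guaranteed with $\lceil 1/\epsilon\rceil$ linear task parameters, and is not guaranteed with one fewer. If all pairs must keep their progress within $\sigma$ of one another, the worst-case length is $\Theta(\epsilon^{-1}\min\{1/\sigma,\sqrt H\})$. Finally, if the values of all policies must change slowly, the worst-case length is $\Theta(\sqrt H/\epsilon)$ even with unrestricted pacing.

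## 1 INTRODUCTION

Curriculum reinforcement learning (RL) approaches a target task through a sequence of intermediate tasks. In boosted curriculum RL (BCRL), introduced by Klink et al. (2022), each task contributes a regressor that fits the change in the optimal action-value function. The analysis of BCRL favors small changes, which its authors expect from a sufficiently fine curriculum. Refinement has a cost, however, because every regressor remains in the final model. The analysis does not say how much refinement is needed.

In this paper, we determine how short a curriculum with small residuals can be. Suppose that the optimal action-value functions of the source and target are at supremum distance $D$. Residuals of size $B$ then require at least $D/B$ tasks. The usual way to build a curriculum is to turn one global parameter, such as the mass of a car. We allow that parameter to depend on the state and action, and we call its local value a *clock*. With local clocks, exactly $\lceil D/B\rceil$ tasks suffice, and no clock needs to run backward. The construction uses the truncation operator already present in BCRL.

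Our main results describe what happens under restrictions, when the intermediate tasks mix the source and target models. For rewards in $[0,1]$, $H=1/(1-\gamma)$ and $B=\epsilon H$, the worst-case lengths are as follows.

| Restriction on the curriculum | Worst-case length |
|---|---|
| None, or at most $\lceil1/\epsilon\rceil$ linear parameters | exactly $\lceil1/\epsilon\rceil$ |
| Fewer than $\lceil1/\epsilon\rceil$ linear parameters | unbounded as $H\to\infty$ |
| Clocks within $\sigma$ of one another | $\Theta(\epsilon^{-1}\min\{1/\sigma,\sqrt H\})$ |
| Small value changes for every policy | $\Theta(\epsilon^{-1}\sqrt H)$ |

## 2 RELATED WORK

BCRL extends boosted fitted $Q$-iteration (Tosatto et al., 2017) to a given sequence of tasks. Li et al. (2023) also take the sequence as given, and prove sample-complexity gains for nearby rewards under fixed dynamics. The closest works on designing the sequence use geodesics. Huang et al. (2022) interpolate task distributions in Wasserstein distance, with a transfer guarantee for tasks that differ in their initial state. Adamczyk et al. (2026) derive geodesics in reward space under a linear-response approximation. We allow the dynamics to change and count the tasks needed.

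For changing dynamics, the standard tool is the simulation lemma (Kearns & Singh, 2002), whose tight form is due to Lobel & Parr (2024). It gives $O(H/\epsilon)$ evenly spaced tasks. Our upper bound of $O(\sqrt H/\epsilon)$ is a routine Hellinger-distance calculation, akin to the variance argument of Azar et al. (2013). The contribution there is the matching lower bounds.

Choosing a model separately at each state-action pair is the rectangularity of robust dynamic programming (Iyengar, 2005). Sets of value functions have been studied geometrically by Dadashi et al. (2019) and Wang et al. (2022). For finite mixture models, the attainable optimal values are the fixed points of a supremum-norm nonexpansive map. The existence of a geodesic, without monotone clocks, could therefore also be deduced from Baillon (1988). Clipping value updates is common in practice (Engstrom et al., 2020). Our lower bounds borrow the circuit description of tropical linear spaces (Ardila & Klivans, 2006) and the use of Ramsey's theorem to make a strategy homogeneous (Yao, 1981).

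## 3 PRELIMINARIES

### 3.1 DEFINITIONS AND NOTATION

All tasks share a measurable state space $\mathcal S$, a finite action set $\mathcal A$, and a discount factor $\gamma\in(0,1)$. Rewards lie in $[0,1]$. We write $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$, and $\|\cdot\|$ denotes the supremum norm. The operator $\beta_B$ truncates a function pointwise to $[-B,B]$.

A *base path* is a measurable family $(r_v,P_v)_{v\in[0,1]}$ leading from the source, $v=0$, to the target, $v=1$. Its Bellman operators are

$$(T_vQ)(x)=r_v(x)+\gamma\int P_v(ds'|x)\max_{a'}Q(s',a').$$

We assume that $v\mapsto(T_vQ)(x)$ is continuous for each $x$ and each bounded measurable $Q$. Any pair of tasks is joined by such a path, namely the *mixture path*

$$r_v=(1-v)r_0+vr_1,\qquad P_v=(1-v)P_0+vP_1.$$

**Curricula.** A measurable function $u:\mathcal X\to[0,1]$ defines the task that uses $(r_{u(x)},P_{u(x)})$ at $x$. We call $u(x)$ the clock of $x$. The operator $(T_uQ)(x)=(T_{u(x)}Q)(x)$ is a $\gamma$-contraction, with fixed point $Q^*_u$. We write $Q^{\rm src}$ and $Q^{\rm tgt}$ for the optimal action-value functions of the source and target, and set $D=\|Q^{\rm src}-Q^{\rm tgt}\|\le H$.

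A *curriculum of length $n$* is a sequence $u_0\equiv0,u_1,\dots,u_n\equiv1$.

- It is *$B$-fine* if $\|Q^*_{u_t}-Q^*_{u_{t-1}}\|\le B$ for all $t$.
- It is *monotone* if $u_{t-1}\le u_t$ for all $t$.
- Its *dimension* is $\dim\operatorname{span}\{u_0,\dots,u_n\}$. This is the least $p$ for which $u_t(x)=\langle\theta_t,\phi(x)\rangle$ with task parameters $\theta_t\in\mathbb R^p$ and arbitrary features $\phi$.
- Its *skew* is $\sup_{t,x,y}|u_t(x)-u_t(y)|$.

A single global clock has dimension one and skew zero.

### 3.2 BOOSTED VALUE ITERATION

On task $t$, the population form of BCRL starts from the previous estimate $\hat Q_{t-1}$ and iterates

$$Q\leftarrow\hat Q_{t-1}+S(T_{u_t}Q-\hat Q_{t-1}),$$

where $S$ is a regression operator. Suppose that $\|Sy-y\|\le\lambda\|y\|$ for all $y$. By Theorem 2 of Klink et al. (2022), the estimate after $K$ iterations satisfies

$$\|\hat Q_t-Q^*_{u_t}\|\le\kappa\,\|\hat Q_{t-1}-Q^*_{u_t}\|,\qquad \kappa=\lambda\sum_{i<K}(\gamma+\gamma\lambda)^i+(\gamma+\gamma\lambda)^K.\tag{1}$$

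If $\lambda<(1-\gamma)/(1+\gamma)$, then $\kappa<1$ for large $K$.

## 4 CURRICULA FROM TRUNCATED BELLMAN RESIDUALS

Consider the inner loop of BCRL on the *target* task, with exact regression and truncation level $B$. Started from a bounded measurable function $F$, it iterates the $\gamma$-contraction

$$Q\mapsto F+\beta_B(T_1Q-F).\tag{2}$$

Let $J_BF$ denote its fixed point. For small $B$, this function need not solve the target task. However, it makes the largest possible progress toward the target, and it solves an intermediate task exactly. All proofs are in Appendix A.

**Lemma 1.** *We have $\|J_BF-F\|\le B$ and $\|J_BF-Q^{\rm tgt}\|=(\|F-Q^{\rm tgt}\|-B)_+$. Moreover, $J_bJ_a=J_{a+b}$ for all $a,b>0$.*

**Lemma 2.** *Let $G=J_BQ^*_u$. Then $u'(x)=\max\{v\in[0,1]:(T_vG)(x)=G(x)\}$ is well defined and measurable. It satisfies $u'\ge u$ and $Q^*_{u'}=G$.*

---

**Algorithm 1:** Curriculum generation by truncation

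**Input:** a base path, $B>0$, $Q_0=Q^{\rm src}$ and $u_0\equiv0$.

**For** $t=1,2,\dots$:

1. Set $Q_t\leftarrow J_BQ_{t-1}$.
2. Set $u_t(x)\leftarrow\max\{v\in[0,1]:(T_vQ_t)(x)=Q_t(x)\}$ for every $x$.
3. If $u_t\equiv1$, **output** $u_0,\dots,u_t$ and stop.

---

**Theorem 1.** *For every base path with $D>0$, Algorithm 1 returns a monotone $B$-fine curriculum of length $\lceil D/B\rceil$. No $B$-fine curriculum is shorter. If $D=0$, the algorithm stops after one step.*

The optimal length thus depends only on the endpoints, however much the values oscillate along the base path. By the last identity in Lemma 1, dividing $B$ by an integer inserts new tasks and keeps the existing ones.

**Corollary 1.** *Let $D>0$ and $B=D/n$, and suppose that (1) holds with $\kappa<1$. On the resulting curriculum, BCRL adds $n$ regressors and achieves*

$$\|\hat Q_n-Q^{\rm tgt}\|\le\kappa^n\|\hat Q_0-Q^{\rm src}\|+\frac{\kappa}{1-\kappa}\cdot\frac Dn.$$

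**Remarks.** Algorithm 1 does not take $Q^{\rm tgt}$ as input, but it does use the target model. Our results concern the number and size of residuals. They make no claim about exploration or the computational cost of designing a curriculum.

## 5 THEORETICAL ANALYSIS

Algorithm 1 may use a new direction in task space at every step, and its clocks may drift far apart. We now show that both features are necessary in the worst case. Throughout this section, the base path is the mixture path. The lower bounds allow nonmonotone curricula chosen with full knowledge of both tasks.

### 5.1 THE EXACT NUMBER OF TASK PARAMETERS

One might hope to keep the dimension small by accepting more tasks, say $2^{1/\epsilon}$ of them. No function of $\epsilon$ is large enough to save even one dimension.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and let $k=\lceil1/\epsilon\rceil$.*

*(i) Every pair of tasks has an $\epsilon H$-fine curriculum whose length and dimension are at most $k$. Some pair requires length $k$.*

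*(ii) There are $c,H_0>0$, depending only on $\epsilon$, with the following property. For every $H\ge H_0$, there is a pair of tasks with $k-1$ actions and $O_\epsilon((\log H)^{k-1})$ states on which every $\epsilon H$-fine curriculum of dimension $p<k$ has length*

$$n\ge c\,(\log H)^{(k-p)/(k-1)}.$$

In the hard instance, an agent can pursue larger prizes by crossing an unreliable bridge more often. Its optimal value is approximately a staircase in the logarithm of the failure probability, and a fine curriculum must stop on each of the $k-1$ rises. Different bridges place the rises at different locations, and a short curriculum of low dimension cannot accommodate them all.

### 5.2 THE COST OF SYNCHRONIZATION

Small skew keeps every intermediate task close to the base path. The next theorem gives its cost up to an absolute constant.

**Theorem 3.** *Let $H\ge2$, $0<\epsilon\le1/3$ and $0\le\sigma\le1$. Let $N$ be the least integer such that every pair of tasks has an $\epsilon H$-fine curriculum of skew at most $\sigma$ and length at most $N$. Then*

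$$\frac1{12\epsilon\,(\sigma+4/\sqrt H)}\le N\le\frac1\epsilon\min\Big\{\frac4\sigma,\;2\sqrt H\Big\},$$

*where $4/0=\infty$. The lower bound holds for a deterministic pair with one action and $O(H^2)$ states.*

A global clock therefore needs a factor of order $\sqrt H$ more regressors, even when its values are spaced optimally. Any fixed positive skew removes the dependence on $H$. The construction giving $4/(\sigma\epsilon)$ also moves each clock by at most $\sigma$ per task, so it requires no abrupt change of the environment.

### 5.3 OPTIMAL VALUES VERSUS ALL VALUES

The simulation lemma controls the values of all policies at once, whereas BCRL stores only optimal values. Call a curriculum *uniformly $B$-fine* if $\|Q^\pi_{u_t}-Q^\pi_{u_{t-1}}\|\le B$ for every $t$ and every stationary policy $\pi$.

**Theorem 4.** *Let $H\ge2$ and $0<\epsilon\le1/3$. Every pair of tasks has a uniformly $\epsilon H$-fine curriculum of skew zero and length at most $2\sqrt H/\epsilon$. Conversely, there is a finite deterministic pair with two actions and $D=0$ on which every uniformly $\epsilon H$-fine curriculum has length at least $\sqrt H/(72\epsilon)$, whatever its dimension and skew.*

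Under this stronger requirement, local clocks save at most a constant factor in the worst case. In particular, no argument that bounds the value changes of all policies can prove Theorem 1.

## 6 AN EXAMPLE

Consider a one-action corridor with states $1,\dots,25$ and an absorbing goal $0$. The goal pays reward one, and all other rewards are zero. From state $j$, the target moves to $j-1$, while the source falls into an absorbing sink. Hence

$$Q^*_u(j)=H\gamma^j\prod_{i=1}^j u(i).$$

Take $\gamma=0.99$, so that $D=99$, and allow ten tasks. The evenly spaced curriculum $u_t\equiv t/10$ has a last residual of $100\cdot0.99^{25}(1-0.9^{25})\approx72.2$ at state $25$.

With $B=9.9$, equation (2) instead gives $Q_t(j)=\gamma^{j-1}tB$. The clocks are $u_t(1)=t/10$ and $u_t(j)=1$ for $j\ge2$ and $t\ge1$. Algorithm 1 opens the whole corridor at once, except for the final transition, which it introduces gradually. Every residual has norm $9.9$.

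## 7 CONCLUSION

We determined the shortest curriculum with residuals of a prescribed size, and the exact number of linear parameters needed for a length independent of the horizon. We also obtained matching bounds for nearly synchronized curricula and for curricula that control all policies.

The growth rate below the dimension threshold remains open. For $2\le p<\lceil1/\epsilon\rceil$, our bounds place it between a power of $\log H$ and $\sqrt H$. Our results also use the supremum norm, and their counterparts in norms weighted by the sampling distribution remain to be found.

## A PROOFS

### A.1 THE SHORTEST CURRICULUM

*Proof of Lemma 1.* Put $G=J_BF$. By (2), $G(x)$ is the projection of $(T_1G)(x)$ onto $[F(x)-B,F(x)+B]$. Hence $\|G-F\|\le B$ and

$$\min\{F+B,\,T_1G\}\le G\le\max\{F-B,\,T_1G\}.$$

Let $E=\|F-Q^{\rm tgt}\|$ and $e=\|G-Q^{\rm tgt}\|$. Subtracting $Q^{\rm tgt}$ and using $\|T_1G-Q^{\rm tgt}\|\le\gamma e$ gives $e\le\max\{E-B,\gamma e\}$. Thus $e\le(E-B)_+$. The triangle inequality gives the reverse bound.

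For the last claim, note that $G=J_BF$ holds exactly when:

- $\|G-F\|\le B$;
- $G=F+B$ wherever $T_1G>G$;
- $G=F-B$ wherever $T_1G<G$.

Now let $G=J_aF$ and $G'=J_bG$. Then $\|G'-F\|\le a+b$. If $(T_1G')(x)>G'(x)$, then $G'(x)=G(x)+b$, and

$$(T_1G)(x)\ge(T_1G')(x)-\gamma b>G(x).$$

So $G(x)=F(x)+a$, and therefore $G'(x)=F(x)+a+b$. The opposite sign is symmetric. Hence $G'=J_{a+b}F$. $\square$

*Proof of Lemma 2.* Put $F=Q^*_u$. Since $T_uF=F$, we have $\|T_uG-F\|\le\gamma B$. The interval $[F(x)-B,F(x)+B]$ therefore contains $(T_uG)(x)$. The projection of a real number onto an interval lies between that number and any point of the interval. Thus $G(x)$ lies between $(T_{u(x)}G)(x)$ and $(T_1G)(x)$.

By the intermediate value theorem, $g(v,x)=(T_vG)(x)-G(x)$ vanishes for some $v\in[u(x),1]$. Its zero set in $v$ is compact, so $u'(x)$ exists and $u'(x)\ge u(x)$.

For rational $c\in[0,1]$, we have $u'(x)\ge c$ exactly when $\inf_{v\in\mathbb Q\cap[c,1]}|g(v,x)|=0$. This proves measurability. Finally, $T_{u'}G=G$, so $G=Q^*_{u'}$. $\square$

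*Proof of Theorem 1 and Corollary 1.* By induction, the two lemmas give

$$Q_t=Q^*_{u_t},\qquad u_t\ge u_{t-1},\qquad\|Q_t-Q_{t-1}\|\le B,\qquad\|Q_t-Q^{\rm tgt}\|=(D-tB)_+.$$

For $t\ge1$, we have $u_t\equiv1$ exactly when $T_1Q_t=Q_t$, that is, when $tB\ge D$. Conversely, every $B$-fine curriculum of length $n$ satisfies $D\le nB$.

For the corollary, put $e_t=\|\hat Q_t-Q_t\|$. Then (1) gives $e_t\le\kappa(e_{t-1}+D/n)$, and unrolling this recursion proves the bound. $\square$

### A.2 THE DIMENSION THRESHOLD

*Proof of Theorem 2.* The upper bounds in (i) follow from Theorem 1, since $D\le H$ and dimension is at most length. Constant rewards zero and one give $D=H$, which requires length $k$.

For (ii), set

$$d=k-1,\qquad\delta=\frac{1/d-\epsilon}{6},\qquad L=\lfloor\log_{1/\delta}H\rfloor-1.$$

Since $1\le d<1/\epsilon$, we have $0<\delta<1/(6d)$. Also $1/H\le\delta^{L+1}$. Take $H$ large enough that $L\ge d$.

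**Construction.** The actions are $1,\dots,d$. There are an absorbing sink and $d$ absorbing prize states. Prize $i$ pays $i/d$ per step, and all other rewards are zero.

For each integer vector $z$ with $1\le z_1<\dots<z_d\le L$, add a *hub* and a *bridge*, and put $\lambda_i=\delta^{z_i}$.

- At the hub, action $i$ leads to prize $i$ with probability $\lambda_i$ and to the bridge otherwise, in both tasks.
- At the bridge, action $1$ leads to the hub in the target and to the sink in the source. Call this state-action pair $x_z$.
- All other actions at the bridge lead to the sink in both tasks.

**Step 1: each clock must visit $d$ windows.** Fix $z$ and write $q=1-u(x_z)$. Solving the Bellman equation shows that the optimal value of the hub is $H\,W(q)$, where

$$W(q)=\max_i W_i(q),\qquad W_i(q)=\frac id\cdot\frac{\gamma\lambda_i}{1-\gamma^2(1-\lambda_i)(1-q)}.$$

The last denominator lies between $\max\{\lambda_i,q\}$ and $\lambda_i+q+2/H$.

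If $q\le\delta\lambda_i$, then $1/H\le\delta\lambda_i$ and $\gamma\ge1-\delta$ give

$$W(q)\ge\frac id\cdot\frac{1-\delta}{1+3\delta}\ge\frac id-4\delta.$$

If $q\ge\lambda_i/\delta$, then $W_j(q)\le\lambda_j/q\le\delta$ for $j\ge i$, and $W_j(q)\le(i-1)/d$ for $j<i$. Hence

$$W(q)\le\frac{i-1}d+\delta.$$

These bounds differ by $1/d-5\delta>\epsilon$. State values change by no more than action values in the supremum norm, so an $\epsilon H$-fine curriculum cannot pass between the two ranges in one step.

Put $q_t=1-u_t$. We have $q_0=1\ge\lambda_i/\delta$ and $q_n=0$. For every $z$, there are therefore times $t_1,\dots,t_d\in\{1,\dots,n\}$ such that

$$\delta^{z_i+1}<q_{t_i}(x_z)<\delta^{z_i-1},\qquad i=1,\dots,d.\tag{3}$$

**Step 2: one tuple of times serves few bridges.** Fix $(t_1,\dots,t_d)$, and set $t_0=0$ and $z_0=0$. All logarithms in this step have base $1/\delta$.

Because $u_n\equiv1$, every $q_t$ belongs to the $p$-dimensional span of the curriculum. For each $I\subseteq\{0,\dots,d\}$ of size $p+1$, we can therefore fix a nontrivial relation

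$$\sum_{i\in I}\alpha^I_i\,q_{t_i}=0.$$

Let $Z$ be the set of integers within distance $3$ of some $\log|\alpha^I_i/\alpha^I_j|$ with both coefficients nonzero. This set is symmetric and independent of $z$. Its size is at most $C=7k^22^k$.

Suppose that $z$ satisfies (3), and put $y_i=q_{t_i}(x_z)$. Then $y_i>0$ and $|\log y_i+z_i|\le1$, including for $i=0$. Given $I$, let $i$ and $j$ index the largest and second largest of the numbers $|\alpha^I_ly_l|$, $l\in I$. The signed terms sum to zero and do not all vanish, so

$$1\le\frac{|\alpha^I_iy_i|}{|\alpha^I_jy_j|}\le p\le\frac1\delta.$$

Taking logarithms shows that $z_i-z_j\in Z$.

Form a graph on $\{0,\dots,d\}$ by joining distinct $i$ and $j$ whenever $z_i-z_j\in Z$. Every set of $p+1$ vertices contains an edge, so the graph has at most $p$ components. Choose a rooted spanning forest in which $0$ is a root. The vector $z$ is determined by the following data:

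- For each vertex, either the fact that it is a root, or its parent and the difference along that edge. There are at most $(1+kC)^k$ possibilities.
- The coordinates at the roots other than $0$. There are at most $L^{p-1}$ possibilities.

So at most $(1+kC)^kL^{p-1}$ vectors $z$ satisfy (3) for the fixed tuple.

**Step 3: counting.** There are $\binom Ld$ bridges and at most $n^d$ tuples. Hence

$$(L/d)^d\le\binom Ld\le n^d(1+kC)^kL^{p-1}.$$

This gives $n\ge c'L^{(d-p+1)/d}$, where $c'>0$ depends only on $\epsilon$. Substituting $d=k-1$ and the value of $L$ proves (ii). $\square$

### A.3 SYNCHRONIZED AND UNIFORMLY FINE CURRICULA

Theorems 3 and 4 share an upper bound and a lower-bound argument, which we state first.

**Lemma 3.** *Let $v=\sin^2\varphi$ and $v'=\sin^2\varphi'$ be constant clocks on a mixture path, with $\varphi,\varphi'\in[0,\pi/2]$. For every policy $\pi$,*

$$\|Q^\pi_v-Q^\pi_{v'}\|\le H^{3/2}|\varphi-\varphi'|.$$

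*Proof.* Simulate the mixture by tossing an independent Bernoulli$(v)$ coin at each step to select the source or the target. Conditional on the coins, the expected reward at step $j\ge0$ is a $[0,1]$-valued function of the first $j+1$ coins. This function does not depend on $v$.

The two laws of these coins have Hellinger affinity $\cos^{j+1}(\varphi-\varphi')$. Their total variation distance is therefore at most

$$\sqrt{1-\cos^{2(j+1)}(\varphi-\varphi')}\le\sqrt{j+1}\,|\varphi-\varphi'|.$$

By Cauchy–Schwarz,

$$\sum_{j\ge0}\gamma^j\sqrt{j+1}\le\Big(\sum_j\gamma^j\Big)^{1/2}\Big(\sum_j(j+1)\gamma^j\Big)^{1/2}=H^{3/2}.\qquad\square$$

**Lemma 4.** *Let $0<\epsilon\le1/3$ and $\sigma\ge0$. For $t=0,\dots,n$, let $Y_t$ count the successes in $m$ trials. Suppose that, given the earlier outcomes, trial $j$ succeeds with probability in $[p_{t,j},p_{t,j}+\sigma]$, where $p_{t,j}\in[0,1]$ is deterministic. Assume that $p_{0,j}=0$, $p_{n,j}=1$, $Y_0=0$, and*

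$$|\Pr(Y_t\ge i)-\Pr(Y_{t-1}\ge i)|\le2\epsilon\quad\text{for all }t\text{ and }i.\tag{4}$$

*Then $n\ge1/(12\epsilon w)$, where $w=\sigma+2/\sqrt m$.*

*Proof.* Let $a_t=m^{-1}\sum_jp_{t,j}$. Generating the trials from independent uniform variables places $Y_t$ between two sums of independent Bernoulli variables. The lower sum has mean $ma_t$, and the upper sum has mean at most $m(a_t+\sigma)$.

Suppose that $a_{t'}\ge a_t+w$, and put $y=m(a_t+\sigma)+\sqrt m$. Then $y\le ma_{t'}-\sqrt m$, so Hoeffding's inequality gives

$$\Pr(Y_{t'}\ge y)-\Pr(Y_t\ge y)\ge1-2e^{-2}>2/3.$$

By (4), this requires $|t'-t|>1/(3\epsilon)$.

Let $\ell=\lfloor1/(3\epsilon)\rfloor\ge1/(6\epsilon)$. We have shown that $a_t$ rises by less than $w$ over any $\ell$ or fewer steps. Since $a_0=0$ and $a_n=1$, it follows that $\lceil n/\ell\rceil w>1$.

Also, $Y_0=0$ and $Y_n=m$, so (4) gives $n\ge1/(2\epsilon)\ge\ell$. Thus $\lceil n/\ell\rceil\le2n/\ell$, and $n\ge\ell/(2w)\ge1/(12\epsilon w)$. $\square$

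In the next two proofs, let $m=\lfloor H/2\rfloor$. Since $H\ge2$, we have $m\ge H/4$ and $\gamma^m\ge1-m/H\ge1/2$.

*Proof of Theorem 3.* For $\sigma>0$, split the base path into $\lceil1/\sigma\rceil$ equal intervals and apply Theorem 1 to each. All clocks remain in a common interval, so the skew is at most $\sigma$. The total length is at most $\lceil1/\sigma\rceil\lceil1/\epsilon\rceil\le4/(\sigma\epsilon)$.

For the other upper bound, take

$$u_t\equiv\sin^2\frac{\pi t}{2n},\qquad n=\Big\lceil\frac{\pi\sqrt H}{2\epsilon}\Big\rceil\le\frac{2\sqrt H}\epsilon.\tag{5}$$

By Lemma 3, this curriculum is uniformly $\epsilon H$-fine. Taking the supremum over policies shows that it is $\epsilon H$-fine.

For the lower bound, use one action and states $(j,i)$ with $0\le j,i\le m$. Here $j$ trials remain and $i$ more successes are needed. For $j\ge1$, the reward is zero, the source moves to $(j-1,i)$, and the target moves to $(j-1,(i-1)_+)$. States $(0,i)$ are absorbing and pay $\mathbf 1\{i=0\}$.

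A run in task $u_t$ from $(m,i)$ is a sequence of $m$ trials, where success means that the target transition is selected. Let $Y_{t,i}$ count the successes. Then

$$Q^*_{u_t}(m,i)=H\gamma^m\Pr(Y_{t,i}\ge i).$$

Fineness therefore gives (4) with $\Pr(Y_{t,i}\ge i)$ in place of $\Pr(Y_t\ge i)$. For every $i$, the conditional success probabilities lie in $[a_t,a_t+\sigma]$, where $a_t=\min_xu_t(x)$.

The proof of Lemma 4 uses only one threshold $i$ in each comparison, so it applies unchanged when the trials depend on $i$ and the bounds $p_{t,j}=a_t$ do not. Since $2/\sqrt m\le4/\sqrt H$, the lower bound follows. $\square$

*Proof of Theorem 4.* The upper bound is given by (5).

For the lower bound, we use the finite Ramsey theorem (Ramsey, 1930) in the following form. For all positive integers $M$ and $C$, there is an $R$ such that every $C$-coloring of the subsets of $\{1,\dots,R\}$ of size at most $M$ admits an $M$-element set on whose subsets the color depends only on the size. Choose $R$ for

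$$M=2^m,\qquad C=(m+1)^{\lceil\sqrt H/\epsilon\rceil+1}.$$

The states are the subsets $A\subseteq\{1,\dots,R\}$ of sizes $1,2,4,\dots,2^m$. The actions are $0$ and $1$.

- If $|A|>1$, both actions pay zero. The source moves to the lower half of $A$, and the target moves to its upper half.
- Singletons are absorbing, and action $a$ pays reward $a$ there.

The optimal values depend only on the action and the size of the state, so $D=0$.

Consider a uniformly $\epsilon H$-fine curriculum of length $n$. We may assume that $n\le\sqrt H/\epsilon$, since otherwise the claim holds. Color each state $A$ by the vector

$$\big(\lfloor m\,u_t(A,0)\rfloor\big)_{t=0}^n,$$

and give all other subsets any one of these colors. This uses at most $C$ colors. Let $A^*$ be a homogeneous set of size $2^m$. For $1\le j\le m$, let $p_{t,j}$ be the common value of $\lfloor m\,u_t(A,0)\rfloor/m$ over $A\subseteq A^*$ with $|A|=2^{m+1-j}$.

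Start task $u_t$ at $A^*$ and play action $0$ until a singleton is reached. Let $Y_t$ count the moves to an upper half. Move $j$ does so with conditional probability in $[p_{t,j},p_{t,j}+1/m]$. Moreover, $p_{0,j}=0$, $p_{n,j}=1$ and $Y_0=0$.

Each singleton in $A^*$ is reached by exactly one sequence of halves. Let $\pi_i$ play action $1$ at the singletons whose sequence contains at least $i$ upper halves, and action $0$ everywhere else. This policy is stationary and independent of $t$, and

$$Q^{\pi_i}_{u_t}(A^*,0)=H\gamma^m\Pr(Y_t\ge i).$$

Uniform fineness now gives (4). Lemma 4 applies with $\sigma=1/m$, so that $w\le3/\sqrt m\le6/\sqrt H$. Hence $n\ge\sqrt H/(72\epsilon)$. $\square$
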